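# Cryptographic Hardness of Correlated Equilibria in Dynamic Games with Sufficient Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic game with hidden actions, sufficient private information lets each agent replace his history by a statistic, provided that the other agents do the same. We ask whether a small statistic makes some equilibrium of a general-sum game computable in polynomial time. The natural candidates are coarse correlated equilibrium (CCE) and extensive-form correlated equilibrium (EFCE), both of which are tractable in game trees and in finite-horizon Markov games. We show that the answer is negative if the relaxed Sink-of-Verifiable-Line problem is hard, as it is under the sub-exponential Learning with Errors assumption. When the number of agents is part of the input, computing a CCE with inverse-polynomial error is hard, even with no common observations, one binary move per period, and a four-valued statistic. With two agents, computing an EFCE with exponentially small error is hard. The results apply to every representation of the equilibrium from which a play can be sampled efficiently.

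## 1 Introduction

We consider finite stochastic dynamic games in which the agents receive private observations of the state and of each other's actions. An agent's history grows with time, so the game tree is exponentially larger than the description of the game.

Ouyang, Tavafoghi and Teneketzis (2023) address this growth through *sufficient private information*. This is a recursively updated statistic that predicts the state and the other agents' statistics as well as the whole history does, as long as all agents base their strategies on their statistics. Against such strategies, and in the absence of common observations, a best response is the solution of a Markov decision problem on the statistic. They use this closure property to derive a sequential decomposition for Bayesian Nash equilibrium (BNE), whose steps may fail to have a solution.

The purpose of compression is to make equilibria computable, and we ask whether it does. One cannot expect a polynomial algorithm for BNE, since one-stage games are already PPAD-hard. In the standard finite-horizon models, correlation removes this obstacle. One might therefore expect that a correlated equilibrium of some kind can be found in time polynomial in the size of the compressed game.

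Under a standard cryptographic assumption, we show that this is false. The cause is the discarded information. It is useless against independent compressed strategies, but it can reveal the draw of a correlation device. We use this effect to force every device to solve a hard search problem.

### 1.1 Related Literature

Tang, Subramanian and Teneketzis (2024) prove that BNE based on mutually sufficient information exist. Their notion includes the one studied here, and they leave efficient computation for future work.

An EFCE (von Stengel and Forges 2008) can be computed in time polynomial in the size of the game tree (Huang and von Stengel 2008). In finite-horizon Markov games, backward induction yields an ε-EFCE in time polynomial in the description and in log(1/ε). Zhang, Cheng and Conitzer (2024) and Anagnostides et al. (2026b) obtain further positive results for Markov games. Liu and Zhang (2023) give quasi-polynomial algorithms for partially observed games under observability and strategy-independent common beliefs. Fox et al. (2023) give a polynomial algorithm for influence diagrams with bounded treewidth and sufficient recall. In their model a deviating agent cannot consult what he has forgotten, whereas here he can.

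General partially observed games are hard because a single agent's problem is already hard (Papadimitriou and Tsitsiklis 1987). A small sufficient statistic removes that source of hardness. The closest lower bounds for games with easy best responses restrict the form of the equilibrium. They require stationarity (Daskalakis, Golowich and Zhang 2023) or a mixture of few components (Foster, Golowich and Kakade 2023; Peng and Rubinstein 2024a; Anagnostides et al. 2026a). We know of no earlier lower bound for CCE or EFCE in such games that is free of a restriction of this kind.

Our proof uses several known ideas. A deviator who learns the correlation from the history appears in Foster, Golowich and Kakade (2023). The binary counter of checkpoints is adapted from the reduction of Fearnley et al. (2020) to one-permutation discrete contraction. The use of many shifted thresholds comes from Daskalakis, Goldberg and Papadimitriou (2009) and Chen, Deng and Teng (2009). The martingale estimate in Lemma 2 is of the kind used for agreement protocols (Aaronson 2005). The telescoping in Lemma 6 resembles the reductions from swap regret to external regret of Dagan et al. (2024) and Peng and Rubinstein (2024b).

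### 1.2 Contribution

We reduce the relaxed Sink-of-Verifiable-Line problem to sampling one play of an equilibrium of a general-sum game without common observations.

- Theorem 1 concerns CCE with inverse-polynomial error. It uses polynomially many agents, each with two bits of sufficient private information.
- Theorem 2 concerns EFCE with exponentially small error. It uses two agents. One needs no information, and the other needs only the current state.

The games of Theorem 1 have compressed equilibria with short descriptions. They also become easy if the agents' observations of each other are deleted, although the statistic discards all of these observations (Remark 2).

### 1.3 Organization

Section 2 gives the model. Section 3 states the results and the plan of the proof. Sections 4 and 5 construct and analyze an auxiliary system of forecasters. Sections 6 and 7 turn this system into the games of Theorems 1 and 2.

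## 2 Model

We need only a special case of the model of Ouyang, Tavafoghi and Teneketzis (2023). There are no common observations, and the initial state is the only random primitive. Lower bounds for this case apply to their general model.

### 2.1 System Dynamics and Information Structure

There are $N$ agents and $T$ periods, and all sets are finite. At time $t$, agent $i$ observes $Y^i_t$ and then chooses $A^i_t$. With $A_t=(A^1_t,\dots,A^N_t)$,

$$X_{t+1}=f_t(X_t,A_t),\qquad Y^i_t=O^i_t(X_t,A_{t-1}).$$

An agent who does not move at time $t$ has a single action. Agent $i$ recalls his history $H^i_t=(Y^i_{1:t},A^i_{1:t-1})$.

### 2.2 Strategies and Utilities

A strategy maps each history to a distribution over actions. Agent $i$ maximizes the expectation of $\sum_t u^i_t(X_t,A_t)$, where $u^i_t\in[-1,1]$. A game is given by explicit rational tables for the law of $X_1$ and for $f_t$, $O^i_t$ and $u^i_t$.

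**Definition 1** (Ouyang, Tavafoghi and Teneketzis 2023). Statistics $S^i_t=\phi^i_t(S^i_{t-1},Y^i_t,A^i_{t-1})$ are *sufficient private information* if

$$\mathbb P^g(x_t,s^{-i}_t\mid h^i_t)=\mathbb P^g(x_t,s^{-i}_t\mid s^i_t)$$

for every $i$ and $t$, every $S$-based profile $g$, and every history of positive probability. A profile is *$S$-based* if each agent's mixed action at time $t$ depends only on his statistic at time $t$.

### 2.3 Equilibrium Concepts

A *device* is a distribution over pure strategy profiles, drawn independently of $X_1$. These strategies may depend on full histories.

A device is an **ε-CCE** if no agent gains more than ε by replacing his component with a fixed strategy.

For an **ε-EFCE**, each agent is told at each time the action that his component prescribes. No agent may gain more than ε by any rule that uses his history and the recommendations received so far.

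Every BNE and every normal-form correlated equilibrium gives an EFCE, and every ε-EFCE is an ε-CCE.

An algorithm receives the game, the functions $\phi^i_t$, and ε. We say that it *computes* an ε-CCE if, with probability at least 1/2, it outputs a randomized circuit that samples the play $(X_{1:T},A_{1:T})$ of some ε-CCE to within total variation distance ε. We use the same convention for EFCE. It covers explicit mixtures, Markov devices, and devices with memory or exponentially large support.

### 2.4 An Illustrative Example

Alice chooses a bit at time 1 and another at time 2, and her utility is zero. Bob sees the first bit and earns 1 if he guesses the second. The state is trivial, so empty statistics are sufficient.

Suppose that a device tells Alice to play the same fair coin twice. Every $S$-based deviation earns Bob 1/2, but copying the first bit earns him 1. In a CCE of this form, his guess must therefore equal the first bit. His action is tied to a variable that is neither in his statistic nor in his utility. Our construction uses this effect repeatedly.

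## 3 Objective and Methodology

### 3.1 Objective

**Definition 2.** A *line instance* consists of integers $n,d\ge1$ in unary, a string $v_0\in\{0,1\}^n$, and Boolean circuits $\mathrm{Succ}$ and $\mathrm{Ver}$. Put $L=2^d-1$ and $v_{i+1}=\mathrm{Succ}(v_i,i)\in\{0,1\}^n$. It is promised that $\mathrm{Ver}(v_i,i)=1$ for $1\le i\le L$. A *solution* is a pair $(v,i)$ with $\mathrm{Ver}(v,i)=1$ and either $i=L$ or $v\ne v_i$.

This is the relaxed Sink-of-Verifiable-Line problem of Choudhuri et al. (2019). A line of arbitrary length is put in this form by repeating its last vertex.

We call the problem *hard* if there is an efficiently samplable distribution of instances on which every randomized polynomial-time algorithm has negligible success probability. This holds under sub-exponential hardness of Learning with Errors (Jawale et al. 2021, building on Choudhuri et al. 2019). It also holds given sub-exponentially secure indistinguishability obfuscation and injective one-way functions (Bitansky, Paneth and Rosen 2015).

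Throughout, we put

$$m=nd,\qquad \Lambda=(100m)^2,\qquad \beta=(100m)^{-3}.$$

**Theorem 1.** From a line instance one can construct in polynomial time a game and a number $\varepsilon\le\beta^2/2$, with $1/\varepsilon$ polynomially bounded, such that the following hold.

1. There are polynomially many agents and no common observations. Each agent makes one binary move, and at most one agent moves in each period.
2. There is sufficient private information with at most four values for each agent and time.
3. Given one play of any ε-CCE, a randomized polynomial-time decoder finds a solution with probability at least $\beta^2$.

**Theorem 2.** From a line instance one can construct in polynomial time a two-agent game and a number $\varepsilon\le\beta^2/2$, with $\log(1/\varepsilon)$ polynomially bounded, such that the following hold.

1. There are no common observations, and $S^1_t=\emptyset$, $S^2_t=X_t$ is sufficient private information.
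2. Given one play of any ε-EFCE, a randomized polynomial-time decoder finds a solution with probability at least $\beta^2$.

**Corollary 1.** Suppose that the problem of Definition 2 is hard. Then no algorithm computes ε-CCE in time polynomial in the input size and $1/\varepsilon$ for the games in Theorem 1. Likewise, no algorithm computes ε-EFCE in time polynomial in the input size and $\log(1/\varepsilon)$ for the games in Theorem 2.

*Proof.* Run the algorithm, sample a play, and decode it. This solves the line instance with probability at least $(\beta^2-\varepsilon)/2\ge\beta^2/4$. ∎

**Remark 1.** There is also a consequence outside cryptography. Consider a single path with recognizable vertices, a successor circuit, and an integer potential that increases strictly from zero. Taking $v_i$ to be the last vertex of potential at most $i$ gives a line instance whose only solution is the end of the path. Fearnley et al. (2020) reduce P-matrix linear complementarity and unique sink orientations to finding the end of such a path. Either algorithm in Corollary 1 would solve these problems in randomized polynomial time.

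### 3.2 Methodology

- **Step 1.** We construct a network of forecasters whose incentives force it to evaluate a circuit. The inputs of the circuit are also forced to anticipate its outputs.
- **Step 2.** We construct a circuit for which this anticipation is impossible unless the inputs reveal a solution.
- **Step 3.** We implement the network with many agents and show that the coarse incentive constraints suffice.
- **Step 4.** We implement the network with two agents.

## 4 Forecasting Networks (Step 1)

Write $[x]=\min\{1,\max\{0,x\}\}$, and let $\|\cdot\|$ denote the $L^2$ norm. Fix $\gamma>0$ with $1/\gamma$ an integer, and put

$$\Gamma=\{0,\gamma,2\gamma,\dots,1\},\qquad \delta=\gamma^2/2 .$$

### 4.1 Obedience

**Definition 3.** A *network* has a linearly ordered set of *chain roles* and a set of *watchers*. Each watcher has a *view*, which is an initial segment of the chain. We write $r'\prec r$ if both are chain roles and $r'$ is earlier, or if $r$ is a watcher with $r'$ in his view. This is a strict partial order.

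Each role $r$, of either kind, has an action $a_r\in\Gamma$ and a *target*

$$F_r(a)=c_r+\sum_{r'}c_{rr'}a_{r'},\qquad |c_r|+\sum_{r'}|c_{rr'}|\le\Lambda .$$

The coefficient $c_{rr'}$ may be nonzero only if one of the two roles is a watcher and the other is a chain role outside his view.

**Definition 4.** Let $a$ be a random action vector, and let $\mathcal G_r=\sigma(a_{r'}:r'\preceq r)$. We call $a$ *obedient* if, for every role $r$ and every $\Gamma$-valued $\mathcal G_r$-measurable $\varphi$,

$$\mathbb E(a_r-F_r)^2\le\mathbb E(\varphi-F_r)^2+\delta .\tag{1}$$

**Lemma 1.** If $a$ is obedient, then $\|a_r-[\mathbb E(F_r\mid\mathcal G_r)]\|\le\gamma$ for every $r$.

*Proof.* Put $\mu=\mathbb E(F_r\mid\mathcal G_r)$. Inequality (1) is unchanged if $F_r$ is replaced by $\mu$. For $\varphi$ a grid point nearest to $\mu$, we have

$$(\varphi-\mu)^2\le([\mu]-\mu)^2+\gamma^2/4,\qquad (a_r-\mu)^2\ge(a_r-[\mu])^2+([\mu]-\mu)^2 .$$

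Hence $\mathbb E(a_r-[\mu])^2\le\delta+\gamma^2/4\le\gamma^2$. ∎

### 4.2 Simulating a Circuit

A *clipped circuit* has $m$ inputs followed by a sequence of gates. Each gate computes $[\ell]$, where $\ell$ is an affine function of earlier nodes. The absolute values of the coefficients of $\ell$, including its constant term, sum to at most $\Lambda$. There are $m$ designated output gates.

We build a network from such a circuit. Put $Q=(\Lambda/\gamma)^2$. We use the same symbol for a role and its action.

- For each node, in order, append a block $p_0,\dots,p_Q$ to the chain.
- For each block and each $s<Q$, add a watcher $w_s$. His view ends with $p_s$, and his target is $p_{s+1}$.
- Define the node's *value* and *mirror value* by
$$z=\frac1Q\sum_{s<Q}p_s,\qquad \tilde z=\frac1Q\sum_{s<Q}w_s .$$
Denote the values of the inputs by $z_1,\dots,z_m$ and those of the outputs by $y_1,\dots,y_m$.
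- All roles in the block of a gate have the same target: its function $\ell$ evaluated at the mirror values of the earlier nodes.
- For each input $k$, add a watcher $\pi_k$ with target $y_k$. His view ends just before the block of input $k$. All roles in that block have target $\Lambda\pi_k$.

These targets satisfy Definition 3.

**Theorem 3.** Every obedient vector of this network has the following properties.

(i) If a gate has value $z$, and $\ell$ is its affine function evaluated at the values of the earlier nodes, then $\|z-[\ell]\|\le5\Lambda\gamma$.

(ii) If the event $E$ is determined by $z_1,\dots,z_{k-1}$, then $\mathbb E(z_k\mathbf 1_E)\le\Lambda\,\mathbb E(y_k\mathbf 1_E)+2\Lambda\gamma$.

(iii) For each $k$, $\mathbb E\big(y_k(1-z_k)\big)\le 2/\sqrt\Lambda+2\Lambda\gamma$.

By (ii), an input is near 0 when the earlier inputs imply that its output will be 0. By (iii), it is near 1 when its output turns out to be 1. The proof rests on the following lemma.

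**Lemma 2.** For every node, $\|z-\tilde z\|\le4\gamma$.

*Proof.* Let $F$ be the common target of the block, and put $\mu_s=\mathbb E(F\mid\mathcal G_{p_s})$. This is a martingale, so $\sum_{s<Q}\|\mu_{s+1}-\mu_s\|^2\le\Lambda^2$. By Cauchy–Schwarz, the average of $\|\mu_{s+1}-\mu_s\|$ is at most $\Lambda/\sqrt Q=\gamma$.

The action $p_s$ is $\mathcal G_{w_s}$-measurable. Applying Lemma 1 to $w_s$, and then to $p_s$ and $p_{s+1}$, gives

$$\|w_s-p_s\|\le\gamma+\|\mathbb E(p_{s+1}-p_s\mid\mathcal G_{w_s})\|\le3\gamma+\|\mu_{s+1}-\mu_s\| .$$

Averaging over $s$ proves the lemma. ∎

*Proof of Theorem 3.* For (i), Lemma 2 shows that the target of the block is within $4\Lambda\gamma$ of $\ell$ in $L^2$. Since $\ell$ is $\mathcal G_{p_s}$-measurable, Lemma 1 gives $\|p_s-[\ell]\|\le\gamma+4\Lambda\gamma$. Now average over $s$.

For (ii) and (iii), let $p_s$ range over the block of input $k$, and put

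$$\hat y=\mathbb E(y_k\mid\mathcal G_{\pi_k}),\qquad \nu_s=\mathbb E(\hat y\mid\mathcal G_{p_s}).$$

Both variables are nonnegative. Lemma 1 gives $\|\pi_k-\hat y\|\le\gamma$, and hence

$$\|p_s-[\Lambda\nu_s]\|\le\gamma+\Lambda\gamma\le2\Lambda\gamma.\tag{2}$$

The event $E$ belongs to both $\mathcal G_{\pi_k}$ and $\mathcal G_{p_s}$. Therefore $\mathbb E(\nu_s\mathbf 1_E)=\mathbb E(y_k\mathbf 1_E)$, and (ii) follows from (2).

Finally, put $\eta=\Lambda^{-1/2}$. Pointwise,

$$y_k\big(1-[\Lambda\nu_s]\big)\le y_k\mathbf 1\{\hat y<\eta\}+\frac{\hat y}{\eta}\,\mathbf 1\{\nu_s<1/\Lambda\}.$$

Conditioning on $\mathcal G_{\pi_k}$ bounds the expectation of the first term by $\eta$. Conditioning on $\mathcal G_{p_s}$ bounds that of the second by $1/(\Lambda\eta)=\eta$. Together with (2), this proves (iii). ∎

## 5 Encoding the Line (Step 2)

**Theorem 4.** From a line instance one can construct in polynomial time a network, with $\gamma\le\beta^2$ and $1/\gamma$ polynomially bounded, that has the following property. A polynomial-time procedure maps the chain actions to a list of at most $5m^3$ pairs. For every obedient vector, the list contains a solution with probability greater than $\beta$.

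### 5.1 A Counter of Checkpoints

Split $(z_1,\dots,z_m)$ into $d$ consecutive *registers* $z^{(1)},\dots,z^{(d)}\in[0,1]^n$. Starting from $i_0=0$, define

$$t_j=i_{j-1}+2^{d-j},\qquad D_j=|z^{(j)}-v_{t_j}|_\infty,\qquad 
i_j=\begin{cases}t_j&\text{if }D_j\le1/3,\\ i_{j-1}&\text{otherwise.}\end{cases}$$

Let $z^*\in\{0,1\}^m$ be the concatenation of $v_{t_1},\dots,v_{t_d}$. The essential point is that

$$z^*_k\text{ is determined by }z_1,\dots,z_{k-1}.\tag{3}$$

It need not be efficiently computable, and we use it only in the analysis.

Put $J=m+d(m+3)\le5m^2$. For $q=1,\dots,J$, *run $q$* compares every coordinate with three thresholds,

$$0.15+\frac q{10J},\qquad0.45+\frac q{10J},\qquad0.75+\frac q{10J}.$$

It records 1 when the coordinate exceeds the threshold. Each register thus yields a low, a middle and a high string.

The run starts with $(i,v)=(0,v_0)$ and processes $j=1,\dots,d$ as follows. Let $t=i+2^{d-j}$, and let $u$ be the middle string of register $j$.

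1. If $\mathrm{Ver}(u,t)=0$, call the register *empty* and continue.
2. If $\mathrm{Ver}(u,t)=1$ and the three strings agree, set $(i,v)=(t,u)$ and continue.
3. If $\mathrm{Ver}(u,t)=1$ and the strings do not all agree, stop and return $(j,u)$.

If the loop finishes and $j$ is the last empty register, the run returns $(j,\mathrm{Succ}(v,i))$. If the loop finishes with no empty register, it returns nothing.

The *list* consists of all pairs $(u,t)$ accepted by $\mathrm{Ver}$ in these runs. It has at most $dJ\le5m^3$ entries.

**Lemma 3.** If the list contains no solution, then every run returns a pair $(j,v_{t_j})$ with $D_j\ge0.15$.

*Proof.* Every accepted pair satisfies $u=v_t$, since otherwise it would be a solution. We show by induction that a run reaching register $j$ has $(i,v)=(i_{j-1},v_{i_{j-1}})$, so that $t=t_j$.

In case 1, the promise gives $u\ne v_t$. The middle threshold lies in $[0.45,0.55]$, so $D_j\ge0.45$ and $i_j=i_{j-1}$.

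In case 2, the low and high strings both equal $v_t$. Thus $D_j\le0.25$ and $i_j=t_j$.

In case 3, some coordinate lies between the low and high thresholds. Thus $D_j\ge0.15$, and the run returns the required pair.

Suppose that the loop finishes. If no register were empty, the last accepted pair would have $t=L$ and would be a solution. So there is a last empty register $j$, and $D_j\ge0.45$. All later registers fall under case 2. The final position is therefore $i=i_{j-1}+2^{d-j}-1=t_j-1$, and $\mathrm{Succ}(v,i)=v_{t_j}$. ∎

### 5.2 The Circuit

The circuit contains one copy of each run. It implements a comparison with threshold $\theta$ by the gate

$$[\,1/2+10J(z_k-\theta)\,].$$

It implements the rest of the run by a Boolean circuit of polynomial size, with $\mathrm{NAND}(x,x')$ replaced by $[\,5-3x-3x'\,]$.

Copy $q$ produces $e^q_1,\dots,e^q_m$. In the Boolean circuit, if the run returns $(j,u)$, these bits equal $u$ on register $j$ and zero elsewhere. They are all zero if it returns nothing. The $k$th output gate is

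$$\Big[\sum_{q=1}^Je^q_k-m-1\Big].$$

The absolute coefficients of each gate sum to at most $20J+1\le\Lambda$.

**Lemma 4.** Suppose that all node values lie in $[0,1]$, that every gate equation holds to within $\beta$, and that the list contains no solution. Then $y_k\le\beta$ whenever $z^*_k=0$, and

$$\sum_{k=1}^m\Big(z_k\mathbf 1\{z^*_k=0\}+y_k(1-z_k)\Big)\ge\frac17 .\tag{4}$$

*Proof.* Call a copy *spoiled* if some input is at distance less than $1/(20J)$ from one of its thresholds. Distinct thresholds are at least $1/(10J)$ apart, so at most $m$ copies are spoiled.

In an unspoiled copy, every comparison is within $\beta$ of the correct bit. If the arguments of a NAND gate are within $\beta$ of the correct bits, its clipped affine function equals the correct bit exactly. By induction, every node of the copy is within $\beta$ of its Boolean value.

If $z^*_k=0$, Lemma 3 gives $e^q_k\le\beta$ in every unspoiled copy. Hence $\sum_qe^q_k\le m+J\beta\le m+1$, and $y_k\le\beta$.

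There are at least $d(m+3)$ unspoiled copies. By Lemma 3, at least $m+3$ of them return the same register $j$, and $D_j\ge0.15$. Choose a coordinate $k$ of this register with $|z_k-z^*_k|\ge0.15$.

If $z^*_k=0$, then $z_k\ge0.15$. If $z^*_k=1$, then $\sum_qe^q_k\ge m+3-J\beta\ge m+2$. In that case $y_k\ge1-\beta$, and $y_k(1-z_k)\ge0.15(1-\beta)$. Both cases give (4). ∎

*Proof of Theorem 4.* Let $G$ be the number of gates. Apply Section 4.2 with $\gamma=\beta^2/(5\Lambda G)$. The circuit does not depend on $\gamma$, and the resulting network has polynomial size.

Take any obedient vector. By Theorem 3(i), Markov's inequality and a union bound, all gate equations hold to within $\beta$ except with probability $G\cdot5\Lambda\gamma/\beta=\beta$.

Suppose that the list contains a solution with probability at most $\beta$. Then Lemma 4 applies with probability at least $1-2\beta$. In particular,

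$$\mathbb E\big(y_k\mathbf 1\{z^*_k=0\}\big)\le3\beta .$$

By (3), Theorem 3(ii) applies to the event $\{z_k^*=0\}$. Taking expectations in (4), and using parts (ii) and (iii), we obtain

$$\frac{1-2\beta}7\le m\Big(3\Lambda\beta+4\Lambda\gamma+\frac2{\sqrt\Lambda}\Big)\le7m\Lambda\beta+\frac{2m}{\sqrt\Lambda}=0.09 .$$

This is false, because $\beta\le10^{-6}$. ∎

## 6 Coarse Correlated Equilibria (Step 3)

Obedience lets a role use its own recommended action when it deviates, while a coarse deviation does not. We close this gap by replacing each role with a sequence of clones who observe one another.

### 6.1 The Game

Take the network of Theorem 4, and put $R=\lceil2(\Lambda+1)^2/\delta\rceil$. The agents are the triples $\alpha=(r,j,h)$, where $r$ is a role, $1\le j\le R$ and $1\le h\le1/\gamma$. Order them by

$$(r',j',h')\prec(r,j,h)\quad\text{if}\quad r'\prec r,\ \text{ or }\ r'=r\text{ and }j'<j .$$

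This is a strict partial order. Number the agents $1,\dots,N$ consistently with it. Agent $\alpha$ chooses a bit $b_\alpha$ at time $\alpha$, and $T=N+1$. Put

$$a_{rj}=\gamma\sum_hb_{rjh},\qquad\bar a_r=\frac1R\sum_ja_{rj},\qquad\bar F_r=F_r(\bar a),\qquad\theta_h=(h-\tfrac12)\gamma .$$

Using $b_\alpha^2=b_\alpha$, expand

$$b_\alpha(\bar F_r-\theta_h)=\sum_{\alpha'}\kappa_{\alpha\alpha'}b_\alpha b_{\alpha'} .\tag{5}$$

Here $|\kappa_{\alpha\alpha'}|\le\Lambda+1$. Let $\mathcal P$ be the set of ordered pairs of equal or incomparable agents. By Definition 3, $\kappa$ vanishes outside $\mathcal P$.

*State.* The initial state is *null* with probability 1/2. Otherwise it is a uniform element of $\mathcal P$, whose members we call *marked*. The state retains this choice and records each marked agent's bit when it is played. It has at most $4N^2+1$ values at each time.

*Observations.* An agent is *awake* if none of his predecessors under $\prec$ is marked, and *asleep* otherwise. He learns which at time 1. If he is awake, he sees each predecessor's bit in the period after it is played. In the period after his own move, he learns whether he is marked. He observes nothing else.

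Marked agents are awake. By transitivity, the predecessors of an awake agent are also awake.

*Utilities.* If the initial state is $(\alpha,\alpha')$, agent $\alpha$ receives $\kappa_{\alpha\alpha'}b_\alpha b_{\alpha'}/(\Lambda+1)$ at time $T$. All other utilities are zero.

All tables have polynomial size. We set

$$\varepsilon=\frac{\delta}{8N^2(\Lambda+1)} .$$

### 6.2 Sufficient Private Information

Let $S^\alpha_t=b_\alpha$ if $t>\alpha$ and $\alpha$ is marked. Otherwise let $S^\alpha_t$ be "awake" or "asleep", as appropriate. This statistic has at most four values and can be updated recursively.

**Lemma 5.** These statistics satisfy Definition 1.

*Proof.* Fix an $S$-based profile. Conditional on $X_1$, the bits are independent, and each agent's bit has a law that depends only on whether he is awake.

The history $H^\alpha_t$ is equivalent to $S^\alpha_t$ together with a list $D$ of bits already played. The list contains the bits of his predecessors if he is awake, and his own bit if he is unmarked. The value of $S^\alpha_t$ determines which agents occur in the list and whether each of them is awake. None of them is marked.

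The state $X_t$ consists of $X_1$ and the bits played so far by marked agents, and it determines all the statistics. Conditional on $X_t$, the law of $D$ therefore depends only on $S^\alpha_t$. Hence $D$ is independent of $(X_t,S^{-\alpha}_t)$ given $S^\alpha_t$. ∎

### 6.3 From Coarse Deviations to Obedience

Given a draw of the device, let $b$ be the vector of bits played in the null state. Choose independent uniform indices $j(r)\in\{1,\dots,R\}$, independently of $b$, and put $a_r=a_{r,j(r)}$.

**Lemma 6.** If the device is an ε-CCE, then $a$ is obedient.

*Proof.* Fix a pure profile. By induction along $\prec$, an awake agent has the same history at his move as in the null state, so he plays $b_\alpha$.

Let $\alpha=(r,j,h)$ deviate, when awake, to a $\{0,1\}$-valued function $\psi$ of his predecessors' bits. This does not change the bit of any agent incomparable with him. By (5), his expected gain is

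$$\frac{\mathbb E\big((\psi-b_\alpha)(\bar F_r-\theta_h)\big)}{2|\mathcal P|(\Lambda+1)} .$$

Since $|\mathcal P|\le N^2$, the CCE condition gives

$$\mathbb E\big((\psi-b_\alpha)(\bar F_r-\theta_h)\big)\le\delta/4.\tag{6}$$

Fix $r$. Let $\mathcal K_j$ be generated by the bits of all agents with roles $r'\prec r$ and the bits $b_{rj'h}$ with $j'\le j$. Thus $\mathcal K_{j-1}$ is exactly what agent $(r,j,h)$ sees.

For a $\Gamma$-valued $\mathcal K_{j-1}$-measurable $\varphi$, apply (6) with $\psi_h=\mathbf 1\{h\gamma\le\varphi\}$. Since $\theta_h$ increases with $h$,

$$\gamma\sum_h\psi_h=\varphi,\qquad\gamma\sum_h\psi_h\theta_h=\varphi^2/2,\qquad\gamma\sum_hb_{rjh}\theta_h\ge a_{rj}^2/2 .$$

Averaging (6) over $h$ therefore yields

$$\mathbb E(a_{rj}-\bar F_r)^2\le\mathbb E(\varphi-\bar F_r)^2+\delta/2.\tag{7}$$

Let $V_j$ be the minimum of $\mathbb E(\varphi-\bar F_r)^2$ over $\Gamma$-valued $\mathcal K_j$-measurable $\varphi$. Then $0\le V_j\le(\Lambda+1)^2$, and (7) telescopes:

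$$\frac1R\sum_{j=1}^R\Big(\mathbb E(a_{rj}-\bar F_r)^2-V_j\Big)\le\frac{V_0-V_R}R+\frac\delta2\le\delta.\tag{8}$$

Now let $\varphi$ be any $\Gamma$-valued function of $(a_{r'})_{r'\preceq r}$. Condition on $b$ and on the indices $j(r')$ with $r'\preceq r$. This fixes $a_r$ and $\varphi$. The affine function $F_r$ involves only other roles, so the conditional mean of $F_r(a)$ is $\bar F_r$. It follows that

$$\mathbb E\big((a_r-F_r(a))^2-(\varphi-F_r(a))^2\big)=\mathbb E\big((a_r-\bar F_r)^2-(\varphi-\bar F_r)^2\big).$$

For fixed indices, $\varphi$ is $\mathcal K_{j(r)}$-measurable. The right side is therefore at most the left side of (8). This proves (1). ∎

*Proof of Theorem 1.* Part 1 holds by construction, and part 2 is Lemma 5. Also $\varepsilon\le\delta\le\beta^2/2$.

With probability 1/2, independently of the device, the initial state is null and the play displays $b$. The decoder then draws the indices $j(r)$, computes the list of Theorem 4, and outputs a uniform entry. By Lemma 6, it succeeds with probability at least $\beta/(10m^3)\ge\beta^2$. ∎

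**Remark 2.** Under an $S$-based profile, the bits that an agent observes are independent of the bits that determine his incentives. Hence the $S$-based BNE are, apart from the irrelevant moves of sleeping agents, the Nash equilibria of the binary polymatrix game (5). They exist, and rounding one gives an ε-CCE with a short description.

Now delete all observations of other agents' bits. The $S$-based BNE are unchanged. However, the game is now strategically the polymatrix game itself, and a correlated equilibrium can be computed in polynomial time (Papadimitriou and Roughgarden 2008). The hardness in Theorem 1 is thus caused by observations that the sufficient statistic discards.

## 7 The Case with Two Agents (Step 4)

Take the network of Theorem 4 again. Number its chain roles $1,\dots,K$, and let $P$ be the number of watchers. The view of watcher $w$ is $\{1,\dots,k(w)\}$, where $0\le k(w)<K$. Put

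$$\rho=\frac1{2P\Lambda+1},\qquad\lambda=\frac{\rho\delta}5,\qquad\varepsilon=\lambda^{K+1}.$$

Alice (agent 1) plays the whole chain, and Bob (agent 2) plays one random watcher. The horizon is $2K$, and $X_1$ is a uniformly chosen watcher $w$.

Alice chooses $a_k\in\Gamma$ at time $2k$ and observes nothing. Bob chooses an element of $\Gamma$ at each odd time. Only his choice $b$ at time $2k(w)+1$ matters, and it is appended to the state. He observes the state, and he sees $a_k$ at time $2k+1$ if $k\le k(w)$. The only nonzero utilities are

$$u^1_{2k}=\rho\lambda^k\big(2a_k(c_k+Pc_{kw}b)-a_k^2\big),$$

$$u^2_{2k(w)+1}=\rho(2c_wb-b^2),\qquad u^2_{2k}=2\rho\,c_{wk}\,b\,a_k .$$

These lie in $[-1,1]$. They are well defined because $c_{kw}=c_{wk}=0$ for $k\le k(w)$.

*Proof of Theorem 2.* Under an $S$-based profile, Alice's history is independent of $(X_t,S^2_t)$. Bob's statistic is the state, and Alice's statistic is empty. So Definition 1 holds for both agents.

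Fix an ε-EFCE. A draw of the device determines Alice's actions $a_1,\dots,a_K$, which do not depend on $X_1$. For each watcher $w$, it also determines Bob's effective action $a_w$ when $X_1=w$ and both agents obey. We show that this random vector is obedient. For a role $r$ and a function $\varphi$ as in (1), put

$$\Delta=\mathbb E(a_r-F_r)^2-\mathbb E(\varphi-F_r)^2 .$$

Suppose that $r$ is a watcher $w$. When $X_1=w$, Bob can replace his effective action by $\varphi$, because he knows his view and his recommendation. Alice cannot react. His total utility in this state is $\rho(2bF_w-b^2)$, so his expected gain is $\rho\Delta/P$. Since $\varepsilon\le\lambda^2$ and $P\rho\le1$, we get $\Delta\le P\lambda^2/\rho\le\delta$.

Suppose that $r$ is the chain role $k$. Alice can obey before time $2k$, play $\varphi$ at that time, and play 0 afterwards. Every watcher with $c_{kw}\ne0$ has already acted. Averaged over $X_1$, her gain at time $2k$ is therefore $\rho\lambda^k\Delta$.

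Her utility at time $2k'$ is at most $\lambda^{k'}$ in absolute value. Whatever Bob does after the deviation, her later loss is at most $2\sum_{k'>k}\lambda^{k'}\le4\lambda^{k+1}$. Hence

$$\rho\lambda^k\Delta\le\varepsilon+4\lambda^{k+1}\le5\lambda^{k+1},$$

and $\Delta\le5\lambda/\rho=\delta$.

The vector is thus obedient, and every play displays all the chain actions. By Theorem 4, a uniform entry of the list is a solution with probability at least $\beta/(5m^3)\ge\beta^2$. All numbers in the construction have polynomially many bits, and $\varepsilon\le\delta\le\beta^2/2$. ∎

**Remark 3.** The weights $\lambda^k$ prevent the device from disciplining Alice through her later utilities. They are the only reason that ε is exponentially small here. In Section 6 each agent moves once, so no such weights are needed.

## 8 Conclusion

Sufficient private information makes best responses to compressed strategies easy, and it guarantees that compressed equilibria exist. If the relaxed Sink-of-Verifiable-Line problem is hard, it does not make equilibria of general-sum games easy to find, even when correlation is allowed and there are no common observations. In particular, no sequential decomposition or learning procedure can produce an approximate CCE in polynomial time on the strength of Definition 1 alone.

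The proofs leave three questions open. The first is whether CCE remains hard for a fixed number of agents. The second is whether two-agent EFCE remains hard at inverse-polynomial error. The third is whether either problem is PPAD-hard. Our results make no claim about zero-sum games or teams.

## References

Aaronson S (2005) The complexity of agreement. STOC.

Anagnostides I, Daskalakis C, Farina G, Golowich N, Sandholm T, Zhang BH (2026a) On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665.

Anagnostides I, Daskalakis C, Farina G, Golowich N, Sandholm T, Zhang BH (2026b) Normal-form correlation in Markov games. arXiv:2610.03621.

Bitansky N, Paneth O, Rosen A (2015) On the cryptographic hardness of finding a Nash equilibrium. FOCS.

Chen X, Deng X, Teng SH (2009) Settling the complexity of computing two-player Nash equilibria. J ACM 56(3).

Choudhuri AR, Hubáček P, Kamath C, Pietrzak K, Rosen A, Rothblum GN (2019) Finding a Nash equilibrium is no easier than breaking Fiat–Shamir. STOC.

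Dagan Y, Daskalakis C, Fishelson M, Golowich N (2024) From external to swap regret 2.0: an efficient reduction for large action spaces. STOC.

Daskalakis C, Goldberg PW, Papadimitriou CH (2009) The complexity of computing a Nash equilibrium. SIAM J Comput 39(1).

Daskalakis C, Golowich N, Zhang K (2023) The complexity of Markov equilibrium in stochastic games. COLT.

Fearnley J, Gordon S, Mehta R, Savani R (2020) Unique end of potential line. J Comput Syst Sci 114.

Foster DJ, Golowich N, Kakade SM (2023) Hardness of independent learning and sparse equilibrium computation in Markov games. ICML.

Fox J, MacDermott M, Hammond L, Harrenstein P, Abate A, Wooldridge M (2023) On imperfect recall in multi-agent influence diagrams. arXiv:2307.05059.

Huang W, von Stengel B (2008) Computing an extensive-form correlated equilibrium in polynomial time. WINE.

Jawale R, Kalai YT, Khurana D, Zhang R (2021) SNARGs for bounded depth computations and PPAD hardness from sub-exponential LWE. STOC.

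Liu X, Zhang K (2023) Partially observable multi-agent RL with (quasi-)efficiency: the blessing of information sharing. ICML.

Ouyang Y, Tavafoghi H, Teneketzis D (2023) An approach to stochastic dynamic games with asymmetric information and hidden actions. arXiv:2301.05288.

Papadimitriou CH, Roughgarden T (2008) Computing correlated equilibria in multi-player games. J ACM 55(3).

Papadimitriou CH, Tsitsiklis JN (1987) The complexity of Markov decision processes. Math Oper Res 12(3).

Peng B, Rubinstein A (2024a) The complexity of approximate (coarse) correlated equilibrium for incomplete information games. arXiv:2406.02357.

Peng B, Rubinstein A (2024b) Fast swap regret minimization and applications to approximate correlated equilibria. STOC.

Tang D, Subramanian V, Teneketzis D (2024) Information compression in dynamic games. arXiv:2407.12318.

von Stengel B, Forges F (2008) Extensive-form correlated equilibrium: definition and computational complexity. Math Oper Res 33(4).

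Zhang H, Cheng Y, Conitzer V (2024) Efficiently solving turn-taking stochastic games with extensive-form correlation. arXiv:2412.16934.
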